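# Termatiko sets in measurement matrices of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Interval-Passing Algorithm fails on a nonnegative signal exactly when the support of the signal contains a termatiko set. We give a polynomial method for bounding the sizes of these sets that goes beyond the girth of the Tanner graph. Fix $\varepsilon,\delta>0$ and a sufficiently large odd prime power $q$. We prove that in Morgenstern's $(q+1)$-regular Ramanujan graphs on $n$ vertices, with $n$ large, every set of at most $n^{1/2-\delta}$ vertices expands by a factor of $(1-\varepsilon)(q+1)$, and the termatiko distance exceeds $n^{1/2-\delta}$. The previous exponent was $1/3$, and examples of Kamber and Kaufman show that $1/2$ is best possible for this family. For the Lazebnik–Ustimenko graphs $D(m,q)$, we find the order of magnitude of the termatiko, stopping, and binary minimum distances for each fixed $m\ge2$, and we show that they equal $q^{(3/8+o(1))m}$ when both $m$ and $q$ tend to infinity. We also find their order of magnitude for every classical generalized quadrangle, hexagon, and octagon.

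## 1 Introduction

In compressed sensing, a sparse vector $\mathbf x$ is to be reconstructed from the measurement $M\mathbf x$. When $\mathbf x$ is nonnegative and $M$ is a sparse binary matrix, the Interval-Passing Algorithm (IPA) [1] attempts this by sending upper and lower bounds along the edges of the Tanner graph of $M$. Yakimenka and Rosnes [2] proved that it fails exactly when the support of $\mathbf x$ contains a *termatiko set*. The size of the smallest such set therefore determines the sparsity up to which recovery is guaranteed.

Benson et al. [3] compared termatiko sets with the stopping, trapping, and absorbing sets of low-density parity-check (LDPC) codes. They showed that column weight $j$ and girth at least six force every termatiko set to have at least $j$ elements, and that finite Euclidean planes attain this bound. Larger distances can be expected from the algebraic graphs of larger girth that are used for LDPC codes. For girth $g$, counting paths gives a lower bound of roughly $j^{g/4}$, and the same estimate underlies the known results on vertex expansion in these graphs [4, 5, 6].

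We show that this estimate is often far from the truth, and we find the correct exponent for three families. Our lower bounds apply to every set that fails to expand losslessly. They therefore cover termatiko sets, stopping sets, absorbing sets, and codewords together.

1. *Morgenstern's Ramanujan graphs* [7]. The girth shows that sets of at most $n^{1/3-\delta}$ vertices expand losslessly in the bipartite members of this family. Kamber and Kaufman [8] found members with stopping sets of size $O(\sqrt n)$. We close this gap in the exponent. For odd $q\ge(75/\varepsilon)^{1/\delta}$ and large $n$, every member has expansion $(1-\varepsilon)(q+1)$ on sets of at most $n^{1/2-\delta}$ vertices (Corollary 5.3).

2. *The graphs $D(m,q)$* [9], which define the codes $\mathrm{LU}(m,q)$ [10]. For fixed $m\ge 2$, the distances above have order $q^\tau$ for an explicit integer $\tau=3m/8+O(1)$. They equal $q^{(3/8+o(1))m}$ as $\min(m,q)\to\infty$ (Theorem 5.4). The known girth gives about $q^{m/4}$.

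3. *The classical generalized quadrangles, hexagons, and octagons*, whose codes are studied in [11, 12, 13]. We determine the distances up to constant factors (Theorem 6.1). The cases that need the new method are $W(q)$ for odd $q$, $H(4,q^2)$, and $H(q)$ in characteristic other than 3. For $W(q)$ with $q$ odd the order is $q^2$, while the best earlier bound on the minimum distance known to us has order $q^{3/2}$.

Explicit lossless expanders of constant degree have been obtained by other constructions [14, 15]. The results here concern the classical graphs themselves.

In each family, the variable nodes are viewed as lines in an algebraic group. The exponent comes from the dimension of the subgroup generated by two intersecting lines, in a graded version of that group. The proof adapts the polynomial method for joints [16], with multiplicities as in [17, 18]. Its closest predecessor is the bound of Ellenberg, Solymosi, and Zahl on tangencies of curves [19], which is the analogue of the case of the Heisenberg group. Incidences for nilpotent vector fields over the reals are studied in [20]. The main difficulty here is to lose only an absolute constant in each dimension, so that the degree of the graph can stay fixed.

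Section 2 contains definitions and relates termatiko sets to expansion. Section 3 proves an incidence bound in graded groups, and Section 4 proves a version for $\mathrm{SL}_2$ that is uniform in the dimension. These bounds are applied to graphs of large girth in Section 5 and to generalized polygons in Section 6. Section 7 lists some open questions.

## 2 Preliminaries

The Tanner graph of a binary matrix $M$ has a *variable node* for each column, a *check node* for each row, and an edge for each nonzero entry. We assume that it is *$j$-left regular*, so that every variable node has degree $j$. The set of neighbors of a vertex set $X$ is denoted by $N(X)$.

**Definition 2.1.** A nonempty set $X$ of variable nodes is a *stopping set* if no check node has exactly one neighbor in $X$. It is an *absorbing set* if, for each $v\in X$, fewer than half of the neighbors of $v$ have an odd number of neighbors in $X$.

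**Definition 2.2** ([2, 3])**.** Let $T$ be a nonempty set of variable nodes, and let $U$ be the set of variable nodes $u\notin T$ with $N(u)\subseteq N(T)$. Then $T$ is a *termatiko set* if each $c\in N(T)$ satisfies at least one of the following.

I. The node $c$ has a neighbor in $U$.

II. The node $c$ has two neighbors $v_1,v_2\in T$ such that every node of $N(v_1)\cup N(v_2)$ has at least two neighbors in $T$.

We write $t_{\min}$, $s_{\min}$, and $a_{\min}$ for the least sizes of termatiko, stopping, and absorbing sets. The minimum distance of the binary code with parity-check matrix $M$ is $d_{\min}$.

**Example 2.3.** Let $T$ and $T'$ be disjoint nonempty sets of variable nodes. Suppose that the neighborhoods of the nodes of $T$ partition a set of check nodes, and that those of $T'$ partition the same set. Then $T$ is termatiko by Condition I, and $T\cup T'$ is the support of a codeword. The two reguli of a hyperbolic quadric in $\mathrm{PG}(3,q)$ form such a pair.

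**Definition 2.4.** For $0<\varepsilon\le 1/2$, let $k_\varepsilon$ be the least size of a nonempty set $X$ of variable nodes with $|N(X)|\le(1-\varepsilon)j|X|$. Put $k_\varepsilon=\infty$ if there is no such set.

**Proposition 2.5.** *(a) We have*
$$k_{1/4}\le k_{1/2}\le 2t_{\min},\qquad t_{\min}\le s_{\min}\le d_{\min},\qquad k_{1/4}\le a_{\min}\le d_{\min}.$$

*(b) Let $X$ attain $k_\varepsilon$, and let $S$ be the set of check nodes with at least two neighbors in $X$. Then $X$ lies in one component of the graph, every node of $X$ has at least $\varepsilon j$ neighbors in $S$, and $k_\varepsilon\ge 2|S|/j$.*

*Proof.* (a) Put $k=k_{1/2}\ge2$. A stopping set $X$ has $|N(X)|\le j|X|/2$, so $|X|\ge k$. If $T$ is termatiko, then $T\cup U$ is a stopping set [3, Proposition 3.2]. A subset of $T\cup U$ of size $k-1$ has more than $j(k-1)/2$ neighbors, all of them in $N(T)$. Hence $k\le 2|T|$.

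For an absorbing set $X$, fewer than $j|X|/2$ check nodes have exactly one neighbor in $X$, so $|N(X)|\le 3j|X|/4$. Finally, stopping sets are termatiko, and the support of a nonzero codeword is both stopping and absorbing.

(b) If $X$ met several components, its part in one of them would contradict minimality. If some $v\in X$ had fewer than $\varepsilon j$ neighbors in $S$, then $X\setminus\{v\}$ would contradict minimality. Counting edges gives $2|S|\le j|X|$. □

It therefore suffices to bound $|S|$ from below. In what follows, $\Bbbk$ is an algebraically closed field of any characteristic, and closures are Zariski closures. In the applications, $\Bbbk=\overline{\mathbb F}_q$.

## 3 Lines in graded groups

This section gives a bound that is sharp up to a constant factor when the dimension and the weights are fixed.

**Definition 3.1.** A *graded group* is a space $G=\Bbbk^d$ with a polynomial group law, with identity $0$, and with positive integer weights $w_1,\dots,w_d$ such that the maps $\delta_\lambda(x)=(\lambda^{w_i}x_i)_i$, $\lambda\neq0$, are automorphisms. A *flat subgroup* is an injective polynomial homomorphism $u:(\Bbbk^h,+)\to G$ with $u(\lambda t)=\delta_\lambda u(t)$. A function $\phi$ has *left degree at most $a$ along $u$* if $\phi(u(t)x)$ has degree at most $a$ in $t$ for every $x$.

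If the variables $t$ have weight one, then the substitution $x\mapsto u(t)x$ preserves weights. The first lemma transports multiplicities along chains of curves, an idea used by Nadel [21] for Fano varieties.

**Lemma 3.2.** *Let $K$ be the closure of the group generated by a family of flat subgroups, and let $e=\dim K$. Suppose that a nonzero regular function $\phi$ on $K$ has left degree at most $a$ along every member of the family. Then its multiplicity at the identity is at most $ea$.*

*Proof.* By restricting to lines through the origin, we may assume that all members have $h=1$. The closure of a set of products $\{u_i(t_i)\cdots u_1(t_1)\}$ is irreducible. Unless it equals $K$, a suitable further factor on the left increases its dimension. Hence some such set with $e$ factors is dense in $K$.

Suppose that $\phi$ has multiplicity at least $\mu$ at $y\in K$. Then
$$\phi(u(t)x)=\sum_{i\le a}t^i\phi_i(x)$$
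has multiplicity at least $\mu$ at $(t,x)=(0,y)$. Each $\phi_i$ thus has multiplicity at least $\mu-a$ at $y$. It follows that $\phi$ has multiplicity at least $\mu-a$ at $u(t)y$ for every $t$. A multiplicity greater than $ea$ at the identity would make $\phi$ vanish on a dense set. □

**Lemma 3.3.** *Let $V$ be a finite-dimensional vector space with one finite filtration for each $P$ in a finite set $S$. Let $E_P$ be a graded subspace of the associated graded space at $P$, and let $\operatorname{in}_PF$ denote the leading form of $F$. If every nonzero $F\in V$ has $\operatorname{in}_PF\in E_P$ for some $P$, then $\dim V\le\sum_{P}\dim E_P$.*

*Proof.* Choose a homogeneous basis of a graded complement of $E_P$ and lift it to $V$. The lifts span a subspace of codimension $\dim E_P$, no nonzero element of which has its leading form in $E_P$. The intersection of these subspaces over all $P$ is zero. □

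Given a finite set $S\subseteq G$, call a coset $Pu$ *$\rho$-rich* if, for some nonempty finite $\Lambda\subseteq\Bbbk$, we have $Pu(t)\in S$ for at least $\rho|\Lambda|^{h-1}$ values $t\in\Lambda^h$. For $h=1$, this says that the coset contains at least $\rho$ points of $S$.

**Theorem 3.4.** *Let $G$ be a graded group of dimension $d$ with weights at most $w$, and let $S\subseteq G$ be finite and nonempty. Suppose that, for each $P\in S$, the flat subgroups $u$ for which $Pu$ is $\rho$-rich generate a group whose closure has dimension at least $e$. Then*
$$|S|\ge\left(\frac{\rho}{3dw}\right)^{e}.$$

*Proof.* We may assume that $\rho>3dw$. Let $V$ be the space of polynomials of weighted degree at most $D$. It is stable under left translations. For $0\ne F\in V$, let $\operatorname{in}_PF$ be the nonzero homogeneous part of $F(Px)$ of least weight, and call this weight the order of $F$ at $P$.

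Choose $P\in S$ where the order $m$ is least, and let $Pu$ be $\rho$-rich. Write
$$F(Pu(t)x)=\sum_\alpha c_\alpha(t)x^\alpha,\qquad \deg c_\alpha\le D.$$
If $Pu(t_0)\in S$, then all terms of $F(Pu(t_0)u(t)x)$ have weight at least $m$ in $(t,x)$. Thus $c_\alpha$ has multiplicity at least $m-\operatorname{wt}(x^\alpha)$ at $t_0$. The multiplicities on $\Lambda^h$ of a nonzero polynomial of degree at most $D$ sum to at most $D|\Lambda|^{h-1}$ [17]. Hence $c_\alpha=0$ unless $m-\operatorname{wt}(x^\alpha)\le a:=D/\rho$. Taking the terms of total weight $m$ shows that $\operatorname{in}_PF$ has left degree at most $a$ along $u$.

For each $P\in S$, let $E_P\subseteq V$ consist of the polynomials of left degree at most $a$ along every $u$ for which $Pu$ is $\rho$-rich. Lemma 3.3 gives $\dim V\le\sum_P\dim E_P$.

Fix $P$, and let $K$, of dimension $e'\ge e$, be the closure of the group generated by these $u$. Choose a set $I$ of $e'$ coordinates such that $\Sigma=\{x:x_i=0\text{ for }i\in I\}$ is complementary to the tangent space of $K$ at $0$. Multiplication $K\times\Sigma\to G$ has bijective differential at the identity, so $K\Sigma$ is dense.

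Suppose that every monomial of some $\phi\in E_P$ has degree greater than $e'a$ in the coordinates from $I$. For $\sigma\in\Sigma$, the function $y\mapsto\phi(y\sigma)$ on $K$ is then zero by Lemma 3.2, so $\phi=0$. Thus $\dim E_P$ is at most the number of monomials in $V$ of degree at most $e'a$ in those coordinates. Counting them gives
$$\limsup_{D\to\infty}\frac{\dim E_P}{\dim V}\le\binom d{e'}\left(\frac{e'w}{\rho}\right)^{e'}\le\left(\frac{3dw}\rho\right)^{e'}\le\left(\frac{3dw}\rho\right)^{e}.$$
The theorem follows. □

## 4 A bound that is uniform in the dimension

For graphs of fixed degree, $\rho$ stays bounded while $d$ grows, and Theorem 3.4 gives nothing. We now remove the factor $dw$ for a class of groups, which need not be graded.

Let $f\in\Bbbk[z]$ be monic of degree $r+1\ge2$, with $f(0)=0$. Put
$$G_f=\{g\in\mathrm{SL}_2(\Bbbk[z]/(f)):g(0)=1\}.$$
For a nonzero nilpotent $2\times2$ matrix $\nu$ over $\Bbbk$, put $u_\nu(t)=1+tz\nu$. The *lines* of $G_f$ are the cosets $\{gu_\nu(t):t\in\Bbbk\}$.

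**Theorem 4.1.** *Let $S\subseteq G_f$ be finite and nonempty. Suppose that each point of $S$ lies on two different lines, each containing at least $\rho$ points of $S$. Then*
$$|S|\ge(\rho/75)^{3r/2}.$$

We first fix notation. Let $\mathcal N$ be the group of matrices
$$g=\begin{pmatrix}A&B\\C&A'\end{pmatrix}\in\mathrm{SL}_2(\Bbbk[[z]])\quad\text{with }g(0)=1.$$
The coefficients $A_i,B_i,C_i$ of $z^i$, for $i\ge1$, are free coordinates on $\mathcal N$. Let $R$ be the polynomial ring in these coordinates. We give $A_i,B_i,C_i$ the *weight* $i$ and the *charges* $0,1,-1$, respectively. These two gradings come from the automorphisms
$$g^{\lambda,\mu}(z)=\operatorname{diag}(\mu,1)\,g(\lambda z)\operatorname{diag}(\mu,1)^{-1}.$$
The coordinates with $i\le r$ generate a subring $R_r$. It is the coordinate ring of the graded group $G_0:=G_{z^{r+1}}$.

Let $\nu_+$ and $\nu_-$ be the matrix units in positions $(1,2)$ and $(2,1)$, and write $u_\pm=u_{\nu_\pm}$. Conjugation by a suitable constant matrix carries any two nonproportional nilpotent matrices to multiples of $\nu_+$ and $\nu_-$. Since $u_+(t)^{\lambda,\mu}=u_+(\lambda\mu t)$, we have the following rule:

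$$\text{if $\phi$ has charge $c$, then the coefficient of $t^i$ in $\phi(u_+(t)x)$ has charge $c-i$.}\tag{1}$$

**Lemma 4.2.** *The closure $K$ of the subgroup of $G_0$ generated by $u_+$ and $u_-$ consists of the matrices with only even powers of $z$ on the diagonal and only odd powers off it. Thus $K$ is the coordinate subspace with coordinates $A_i$ ($i$ even) and $B_i,C_i$ ($i$ odd), and $\dim K=\lceil 3r/2\rceil$.*

*Proof.* These matrices form a closed subgroup containing $u_\pm$. Conversely, suppose that $K$ contains $1+tz^i\nu_+$ and $1+tz^k\nu_-$ for all $t$. For $\eta\ne0$, it then contains
$$(1+\eta^{-1}z^i\nu_+)(1+\eta^2tz^k\nu_-)(1-\eta^{-1}z^i\nu_+)=1+t\begin{pmatrix}\eta z^{i+k}&-z^{2i+k}\\ \eta^2z^k&-\eta z^{i+k}\end{pmatrix}.$$
As $K$ is closed, it contains the value $1-tz^{2i+k}\nu_+$ at $\eta=0$. By symmetry and induction, $K$ contains all unitriangular matrices of the stated form.

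The lower–diagonal–upper factorization of $(1+tz^{2i-1}\nu_+)(1+z\nu_-)$ now shows that $K$ contains $\operatorname{diag}(\alpha,\alpha^{-1})$ for $\alpha=1+tz^{2i}$. These generate the diagonal matrices of the stated form. The same factorization, applied to a general matrix of that form, completes the proof. □

Taking $S=K(\mathbb F_q)$ and $\rho=q$ shows that, for even $r$, the exponent in Theorem 4.1 cannot be increased.

The polynomial matrices in $\mathcal N$ map onto every $G_f$, because $\mathrm{SL}_2(\Bbbk[z]/(f))$ is generated by elementary matrices. The coefficients of $g\bmod f$ are linear combinations of those of $g$. Hence a regular function $F$ on $G_f$ has a unique formal expansion $\sum F_{m,c}$, with $F_{m,c}\in R$ of weight $m$ and charge $c$, such that
$$F(g^{\lambda,\mu})=\sum_{m,c}\lambda^m\mu^cF_{m,c}(g)$$
for all polynomial $g\in\mathcal N$. For each such $g$ the sum is finite.

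If $F\ne0$, its *order* is the least $m$ that occurs, and its *leading form* is $\operatorname{in}F=\sum_cF_{m,c}$ for this $m$. Taking leading forms is multiplicative and commutes with conjugation by constant matrices. The order at $P\in G_f$ and the leading form $\operatorname{in}_PF$ are those of the function $x\mapsto F(Px)$.

**Lemma 4.3.** *Every leading form lies in $R_r$, and $\Bbbk[G_f]$ is a domain of transcendence degree $3r$.*

*Proof.* The expansion embeds $\Bbbk[G_f]$ in the completion of $R$, which is a domain. Let $\bar A,\bar B,\bar C$ be the remainders of $A,B,C$ modulo $f$. For $1\le i\le r$, their coefficients $\bar A_i,\bar B_i,\bar C_i$ have leading forms $A_i,B_i,C_i$. So these $3r$ functions are algebraically independent, and a nonzero polynomial in them has its leading form in $R_r$.

Let $\Delta$ be the determinant of multiplication by $\bar A$ on $\Bbbk[z]/(f)$. Then $\operatorname{in}\Delta=1$. Since $AA'=1+BC$, Cramer's rule shows that $\Delta^kF$ is a polynomial in the $3r$ functions for large $k$. Finally, $\operatorname{in}(\Delta^kF)=\operatorname{in}F$. □

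A function $F$ on $G_f$ or $\mathcal N$ has *line degree at most $D$* if $F(gu_\nu(t))$ has degree at most $D$ in $t$ for all $g$ and $\nu$. This concerns multiplication on the right. The next two lemmas turn it into information about multiplication on the left.

**Lemma 4.4.** *Let $0\ne v\in R$ have line degree at most $D$. Write $v(u_+(t)x)=\sum_cv_c(t,x)$, where $v_c$ has charge $c$ in $x$, and let $c_0$ be least with $v_{c_0}\neq0$. Then $\deg_tv_{c_0}\le D-2c_0$.*

*Proof.* Put $Z=\operatorname{diag}(z,1)$ and $Q=Z\mathcal NZ^{-1}$. For $\gamma\in\mathrm{SL}_2(\Bbbk)$, the matrix $\tilde\gamma=Z\gamma Z^{-1}$ normalizes $Q$.

Extend $v$ to the elements $g\in\mathrm{SL}_2(\Bbbk[[z]])$ with $g(0)$ lower unitriangular by setting $v(g)=v(g\,g(0)^{-1})$. Each such $g$ is uniquely of the form $xu_+(b)$, with $x\in Q$ and $b\in\Bbbk$. Moreover,
$$xu_+(b)\,x(0)^{-1}=x\,x(0)^{-1}u_\nu(b),\qquad \nu=x(0)\nu_+x(0)^{-1}.$$
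So $\tilde v(x,b):=v(xu_+(b))$ belongs to the space of polynomial functions on $Q\times\Bbbk$ of degree at most $D$ in $b$. This space is a rational right $\mathrm{SL}_2(\Bbbk)$-module under
$$(\psi\cdot\gamma)(x,b)=(\gamma_{21}b+\gamma_{22})^D\,\psi\!\left(\tilde\gamma x\tilde\gamma^{-1},\frac{\gamma_{11}b+\gamma_{12}}{\gamma_{21}b+\gamma_{22}}\right).$$
The matrix $1+t\nu_+$ acts on $\tilde v$ as left translation by $u_+(t)$. The matrix $\operatorname{diag}(\alpha,\alpha^{-1})$ multiplies the part of charge $c$ by $\alpha^{2c-D}$, so that part has torus weight $2c-D$.

By hypothesis, all torus weights of $\tilde v\cdot(1+t\nu_+)$ are at least $2c_0-D$. In this module the upper root subgroup lowers torus weights, as in (1), and the lower root subgroup raises them. Hence the same bound holds for $\tilde v\cdot\gamma$ whenever $\gamma$ is an upper unitriangular matrix times a lower triangular one. Such $\gamma$ are dense, so the bound holds for every $\gamma$.

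An antidiagonal $\gamma$ negates torus weights. Thus all torus weights of $\tilde v$ are at most $D-2c_0$, and all charges in $v$ are at most $D-c_0$. By (1), the coefficient of $t^i$ in $v_{c_0}$ comes from the part of $v$ of charge $c_0+i$. It therefore vanishes for $i>D-2c_0$. □

**Lemma 4.5.** *Let $S$ be as in Theorem 4.1, with $\rho>2$, and let $0\ne F\in\Bbbk[G_f]$ have line degree at most $D$. Choose $P\in S$ where the order of $F$ is least, and let $Pu_\nu$ and $Pu_{\nu'}$ be the two given lines through $P$. Then $\operatorname{in}_PF$ has left degree at most $2D/(\rho-2)$ along $u_\nu$ and $u_{\nu'}$.*

*Proof.* After translating and conjugating, we may assume that $P=1$, $\nu=\nu_+$, and $\nu'=\nu_-$. Let $m$ be the order at $P$, and fix $c$ with $F_{m,c}\ne0$. Put
$$v=\sum_{m'-c'=m-c}F_{m',c'}.$$

We first check that this sum is finite. The maps $g\mapsto g^{\lambda,\mu}$ permute the lines, so each $F_{m',c'}$ has line degree at most $D$. Write $g\in\mathcal N$ as $xu_+(b)$ with $B_1(x)=0$. Then $F_{m',c'}(g)$ is a polynomial in $b$ and the remaining coordinates of $x$, of degree at most $D$ in $b$. The variable $b$ has weight and charge one. Each of the other variables satisfies $\text{weight}\le2(\text{weight}-\text{charge})$. Hence $F_{m',c'}\ne0$ implies $m'\le D+2(m'-c')$. So $v\in R$, and we may use the notation of Lemma 4.4. Note that $c_0\le c$.

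The function $v(g)$ is the coefficient of $\lambda^{m-c}$ in $F(g^{\lambda,1/\lambda})$, and the automorphism $g\mapsto g^{\lambda,1/\lambda}$ fixes every $u_+(t_0)$. Therefore $v(u_+(t_0)x)$ is the part of $F(u_+(t_0)x)$ in which weight minus charge equals $m-c$. If $u_+(t_0)\in S$, then all its weights are at least $m$, by the choice of $P$. All its charges are then at least $c$.

Applying (1) to this function shows that $v_{c_0}(t_0+t,x)$ is divisible by $t^{c-c_0}$. There are at least $\rho$ such values $t_0$, so Lemma 4.4 gives $\rho(c-c_0)\le D-2c_0$. Equivalently,
$$(\rho-2)(c-c_0)\le D-2c.$$
In particular, $c\le D/2$. The coefficient of $t^i$ in $F_{m,c}(u_+(t)x)$ equals that in $v_{c-i}(t,x)$, which is zero for $i>c-c_0$. Hence $F_{m,c}$ has left degree at most $(D-2c)/(\rho-2)$ along $u_+$.

Interchanging the two basis vectors swaps $\nu_+$ with $\nu_-$ and negates charges. Thus $c\ge-D/2$, and the left degree of $F_{m,c}$ along $u_-$ is at most $(D+2c)/(\rho-2)$. Both bounds are at most $2D/(\rho-2)$. □

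We next need many functions of small line degree. They will be determinants, modeled on the Plücker coordinates of the Grassmannian of a loop group [22].

Order the monomials in the coordinates of $K$ as follows. Smaller total degree comes first. Ties are broken in favor of the larger sum of squares of subscripts, counted with multiplicity, and then lexicographically. This order is compatible with multiplication. The first monomial of a nonzero polynomial is its *initial monomial*.

**Lemma 4.6.** *There is a finite-dimensional space $V_1\subseteq\Bbbk[G_f]$ of functions of line degree at most one, containing $1$ and stable under left translations and constant conjugations, with the following property. Let $V_D$ be the span of all products of $D$ elements of $V_1$. Then every monomial on $K$ with all exponents at most $L$ is the initial monomial of $(\operatorname{in}F)|_K$ for some $F\in V_{3L}$.*

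*Proof.* List the $r+1$ linear factors of $f$. Let $f_i$ be the product of the first $i$ factors and $f^*_k$ the product of the last $k$. For a polynomial $p$, let $\xi_i(p)$ be the coefficient of degree $i-1$ in $p\bmod f_i$, and let $\xi^*_k(p)$ be the coefficient of degree $k-1$ in $p\bmod f^*_k$. For $i,k\ge1$ with $i+k\le r+1$, define $2\times2$ matrices
$$\beta(z,y)=\frac{g(z)-g(y)}{z-y}\operatorname{adj}g(y),\qquad\beta_{ik}=(\xi_i\otimes\xi^*_k)\beta,$$
where $\xi_i$ acts on $z$ and $\xi_k^*$ acts on $y$. Since $f_if_k^*$ divides $f$, the product rule for divided differences shows that changing $g$ by a multiple of $f$ changes $\beta$ by an element of the ideal $(f_i(z),f_k^*(y))$. So the entries of $\beta_{ik}$ are regular functions on $G_f$.

For polynomial $g\in\mathcal N$, we have $\beta=(g(z)g(y)^{-1}-1)/(z-y)$. Replacing $g$ by $gu_\nu(t)$ adds $t\,g(z)\nu g(y)^{-1}$ to $\beta$. As $\nu$ has rank one, each entry of this term is $t$ times a function of $z$ times a function of $y$.

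Fix one of the positions $(1,1),(1,2),(2,1)$, and let $x$ stand for the corresponding letter $A$, $B$, or $C$. Let $x_{l_1},\dots,x_{l_s}$ be coordinates of $K$, with $l_1<\dots<l_s$. These subscripts have the same parity, so the sequences $i_a=\lceil(l_a+1)/2\rceil$ and $k_a=\lfloor(l_a+1)/2\rfloor$ are strictly increasing. Let $F$ be the determinant of the $s\times s$ matrix whose $(a,b)$ entry is the chosen entry of $\beta_{i_ak_b}$. Along a line, this matrix changes by $t$ times a matrix of rank at most one. Hence $F$ has line degree at most one.

The coefficient of $z^{l}y^{l'}$ in $\beta$ has weight $l+l'+1$. Also, $\xi_i$ kills $1,\dots,z^{i-2}$ and sends $z^{i-1}$ to $1$, and similarly for $\xi_k^*$. So the chosen entry of $\beta_{ik}$ has order $i+k-1$, and its leading form is $x_{i+k-1}$ plus terms of degree at least two. It follows that $F$ has no terms of weight less than $\sum l_a$, and that its part of this weight is
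$$\det(x_{i_a+k_b-1})_{a,b}+(\text{terms of degree greater than }s).$$
By the rearrangement inequality, the identity is the only permutation $\pi$ that maximizes $\sum_a(i_a+k_{\pi(a)}-1)^2$. Thus this part is nonzero, and its restriction to $K$ has initial monomial $x_{l_1}\cdots x_{l_s}$.

Let $V_1$ be spanned by $1$ and all left translates of constant conjugates of these determinants. These functions have bounded degree in the coefficients of $g\bmod f$, so $V_1$ has finite dimension. A monomial with exponents at most $L$ is a product of at most $3L$ squarefree monomials, each using only one of the three letters. This proves the last assertion. □

*Proof of Theorem 4.1.* We may assume that $\rho>75$. Put $e=\lceil 3r/2\rceil$, $D=3L$, and $a=2D/(\rho-2)$. Let $W_D\subseteq R_r$ be the span of the leading forms of the elements of $V_D$. Then $\dim W_D=\dim V_D$ and $W_DW_D\subseteq W_{2D}$. Let $E\subseteq W_D$ be the graded subspace of elements of left degree at most $a$ along $u_+$ and $u_-$.

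Since $V_D$ is stable under translations, its associated graded space at every point is $W_D$. Since it is stable under conjugations, every pair of distinct directions defines a subspace of the same dimension as $E$. Lemmas 3.3 and 4.5 therefore give
$$\dim V_D\le|S|\dim E.\tag{2}$$

We bound $\dim E$ by counting initial monomials, in the manner of [23]. Let $\Sigma$ be the coordinate subspace of $G_0$ complementary to $K$. As in Section 3, $K\Sigma$ is dense in $G_0$. For $0\ne\phi\in R_r$, write
$$\phi(y\sigma)=\sum_\gamma\phi_\gamma(y)\sigma^\gamma\qquad(y\in K,\ \sigma\in\Sigma).$$
Define $\operatorname{val}\phi=(\gamma,\alpha)$, where $\gamma$ is lexicographically least with $\phi_\gamma\neq0$, and $y^\alpha$ is the initial monomial of $\phi_\gamma$. This map takes products to sums. The number of its values on a finite-dimensional space is the dimension of that space.

If $\phi\in E$, then each $\phi_\gamma$ has left degree at most $a$ along $u_\pm$. So $|\alpha|\le ea$ by Lemma 3.2. If $N$ different exponents $\gamma$ occur among the values on $E$, it follows that
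$$\dim E\le N\binom{\lfloor ea\rfloor+e}{e}.$$
By Lemma 4.6, every pair $(0,\alpha)$ with $\alpha\in\{0,\dots,L\}^e$ is a value on $W_D$. Multiplying the corresponding elements by one element of $E$ for each $\gamma$ gives $N(L+1)^e\le\dim V_{2D}$. Together with (2), this yields
$$|S|\ge\frac{\dim V_D}{\dim V_{2D}}\cdot(L+1)^e\binom{\lfloor ea\rfloor+e}{e}^{-1}.$$

By Lemma 4.3, the Hilbert function $\dim V_D$ is eventually a polynomial in $D$ of degree at most $3r$. The first factor therefore tends to a limit of at least $2^{-3r}\ge4^{-e}$. Now let $L\to\infty$, and use $a=6L/(\rho-2)$ and $e!\ge(e/3)^e$. We obtain
$$|S|\ge\left(\frac{\rho-2}{72}\right)^e\ge\left(\frac\rho{75}\right)^{3r/2}.\qquad\square$$

## 5 Measurement matrices from graphs of large girth

We begin with Morgenstern's graphs, using the adjacency matrix as the measurement matrix.

**Definition 5.1.** Let $q$ be odd, and let $\theta\in\overline{\mathbb F}_q$ have even degree $\kappa$ over $\mathbb F_q$. The graph $X(q,\theta)$ is the Cayley graph of the subgroup of $\mathrm{PGL}_2(q^\kappa)$ with generators
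$$\sigma_s=\begin{pmatrix}1&s\\ \theta/s&1\end{pmatrix},\qquad s\in\mathbb F_{q^2},\quad s^{q+1}=-1.$$

These are Morgenstern's generators, with his variable specialized to $1-\theta$. Note that $\sigma_s^{-1}=\sigma_{-s}$ in $\mathrm{PGL}_2$. By [7, Theorem 4.13], the graph is $(q+1)$-regular and Ramanujan, and the group is $\mathrm{PSL}_2(q^\kappa)$ or $\mathrm{PGL}_2(q^\kappa)$. Its number of vertices $n$ thus satisfies $q^{3\kappa}/3\le n\le q^{3\kappa}$.

**Theorem 5.2.** *For every $X(q,\theta)$ and $0<\varepsilon\le1/2$,*
$$k_\varepsilon\ge\frac2{q+1}\left(\frac{\varepsilon q}{75}\right)^{3(\kappa-1)/2}.$$

*Proof.* Take $X$ and $S$ as in Proposition 2.5(b). After a translation, they lie in the component of the Tanner graph that contains the check node $1$. The check nodes of this component are the products of an even number of generators. We will map them into a group $G_f$.

Put $y_0=1/(1-\theta)$ and $y=y_0+z$. Let $f(z)$ be the minimal polynomial of $y_0$ over $\mathbb F_q$, evaluated at $y$. It has degree $\kappa$, distinct roots, and $f(0)=0$. Let $\sigma_s(y)$ be the matrix obtained from $\sigma_s$ by replacing $\theta$ with $1-1/y$. Direct multiplication shows that
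$$W_{s,s'}=y\,\sigma_{-s}(y)\sigma_{s'}(y)$$
is a polynomial matrix of determinant one and of degree at most one, and that $W_{s,s}=1$. Its coefficient of $z$ is
$$(s'-s)\begin{pmatrix}1\\-1/s\end{pmatrix}\begin{pmatrix}1/s'&1\end{pmatrix}.\tag{3}$$
Multiplying these matrices assigns an element $\hat g\in\mathrm{SL}_2(\Bbbk[z])$ to each word $g$ of even length.

Raise the entries of $\sigma_s(y_0)$ to the power $q$, and then conjugate by $\left(\begin{smallmatrix}0&1\\-\theta^q&0\end{smallmatrix}\right)$. Since $s^q=-1/s$, the result is $\sigma_s(y_0^q)$. If a word represents the identity, then $\hat g=\pm1$ at $y=y_0$. By repeating this observation, $\hat g$ takes the same value at every conjugate of $y_0$, so $\hat g\equiv\pm1\pmod f$. Hence
$$\pi(g)=\hat g(z)\,\hat g(0)^{-1}\in G_f$$
depends only on the check node $g$.

The variable node $g\sigma_{-s}$ has the neighbors $g\sigma_{-s}\sigma_{s'}$. Write $W_{s,s'}(z)W_{s,s'}(0)^{-1}=1+z\nu$. This matrix has determinant one, so $\nu$ is nilpotent. By (3), for $s'\neq s$ it is nonzero and its image is spanned by $(s,-1)^T$. Moreover,
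$$\pi(g\sigma_{-s}\sigma_{s'})=\pi(g)\left(1+z\,\hat g(0)\nu\hat g(0)^{-1}\right).$$
A nonzero nilpotent $2\times 2$ matrix is determined up to a scalar by its image. So $\pi$ maps the neighbors of $g\sigma_{-s}$ into one line through $\pi(g)$, and different values of $s$ give different lines. The formula also shows that two different check nodes with a common neighbor have different images.

Thus $\pi(S)$ satisfies the hypothesis of Theorem 4.1 with $\rho=\varepsilon q$ and $r=\kappa-1$. Proposition 2.5(b) completes the proof. □

**Corollary 5.3.** *Let $0<\varepsilon,\delta\le1/2$. Suppose that $q\ge(75/\varepsilon)^{1/\delta}$ is odd and that $\kappa\ge2/\delta$. Then every nonempty set $X$ of at most $n^{1/2-\delta}$ vertices of $X(q,\theta)$ satisfies*
$$|N(X)|>(1-\varepsilon)(q+1)|X|,$$
*and $t_{\min}>n^{1/2-\delta}$.*

*Proof.* We have $\varepsilon q/75\ge q^{1-\delta}$ and
$$\tfrac32(1-\delta)(\kappa-1)\ge3\kappa\left(\tfrac12-\delta\right)+\tfrac32.$$
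Theorem 5.2 gives $k_\varepsilon>2n^{1/2-\delta}$, and $2t_{\min}\ge k_{1/2}\ge k_\varepsilon$. □

For each odd $q$ and each large even $\kappa$, Kamber and Kaufman [8, Theorem 1.1] give a Morgenstern graph with a set $Y$ of $O(\sqrt n)$ vertices such that every vertex of $N(Y)$ has exactly two neighbors in $Y$. Such a set is termatiko, so the exponent $1/2$ cannot be increased in either conclusion.

We turn to $D(m,q)$, where $m\ge2$ and $q$ is any prime power. Its *points* are the vectors
$$(p_1,p_{11},p_{12},p_{21},p_{22},p'_{22},p_{23},p_{32},\dots)\in\mathbb F_q^m,$$
and its *lines* are vectors $l\in\mathbb F_q^m$ indexed in the same way. A point and a line are adjacent when they satisfy those of the equations
$$l_{ii}-p_{ii}=l_1p_{i-1,i},\qquad l'_{ii}-p'_{ii}=l_{i,i-1}p_1,$$
$$l_{i,i+1}-p_{i,i+1}=l_{ii}p_1,\qquad l_{i+1,i}-p_{i+1,i}=l_1p'_{ii}\qquad(i\ge1)$$
that involve only the first $m$ coordinates [9]. Here $p_{01}=p_1$, $l_{10}=l_1$, $p'_{11}=p_{11}$, and $l'_{11}=l_{11}$.

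Either side may serve as the variable nodes. To obtain fewer rows than columns, keep only the check nodes whose first coordinate lies in a fixed set of size $j$, where $2\le j\le q$. This gives a $j$-left regular matrix of size $jq^{m-1}\times q^m$. Let $\tau$ be the number of integers in $\{1,\dots,m\}$ whose residue modulo 8 appears in the relevant entry below.

| Variable nodes | $q$ odd | $q$ even |
|---|---|---|
| lines | $1,3,7$ | $1,5,7$ |
| points | $0,1,4$ | $0,1,5$ |

**Theorem 5.4.** *These matrices satisfy $t_{\min}\le q^\tau$ and $d_{\min}\le2q^\tau$. For $0<\varepsilon\le 1/2$, they also satisfy*
$$k_\varepsilon\ge\frac2j\max\left\{\left(\frac{\varepsilon j}{3m^2}\right)^{\tau+1},\ \left(\frac{\varepsilon j}{75}\right)^{\frac32\lfloor m/4\rfloor}\right\}.$$
*In particular, suppose that $j/q$ is bounded below by a positive constant. Then $t_{\min}$, $s_{\min}$, $a_{\min}$, and $d_{\min}$ are $\Theta(q^\tau)$ for fixed $m$, and they are $q^{(3/8+o(1))m}$ as $\min(m,q)\to\infty$.*

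*Proof.* Consider the group of power series matrices $\left(\begin{smallmatrix}A&B\\C&A'\end{smallmatrix}\right)$ with lower unitriangular constant term and with determinant $1$ modulo $z^2$. It has coordinates
$$C_0,\ B_1,\ A_1,\ B_2,\ C_1,\ A_2,\ A'_2,\ B_3,\ C_2,\ \dots$$
Give $B_i$ degree $2i-1$, give $A_i$ and $A_i'$ degree $2i$, and give $C_i$ degree $2i+1$. Each coordinate of a product is the sum of that coordinate of the two factors and a polynomial in coordinates of lower degree. So the first $m+1$ coordinates define a quotient group.

Represent points and lines in this quotient by
$$\mathbf p=\begin{pmatrix}1-\sum p_{ii}z^i&-p_1z-\sum p_{i,i+1}z^{i+1}\\ \sum p_{i+1,i}z^i&1+\sum p'_{ii}z^i\end{pmatrix},\qquad\mathbf l=\begin{pmatrix}1-\sum l_{ii}z^i&-\sum l_{i,i+1}z^{i+1}\\ l_1+\sum l_{i+1,i}z^i&1+\sum l'_{ii}z^i\end{pmatrix},$$
with sums over $i\ge1$. The adjacency equations say that $\mathbf l=\mathbf p(1+l_1\nu_-)(1+p_1z\nu_+)$. Hence the points are the left cosets of $\{1+y\nu_-\}$, the lines are the left cosets of $\{1+tz\nu_+\}$, and adjacency means that two cosets meet. Conjugation by $\left(\begin{smallmatrix}0&z\\1&0\end{smallmatrix}\right)$ swaps these two subgroups, and it swaps $A_i$ with $A_i'$ and $B_{i+1}$ with $C_i$. Exchanging points and lines therefore amounts to reversing each pair of coordinates of equal degree in the list.

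In both cases, the check nodes become the $\mathbb F_q$-points of the subgroup $G=\{C_0=0\}$. This is a graded group of dimension $m$, with the subscripts as weights. The variable nodes through $g$ become the cosets $gu_{\nu_y}$, where $\nu_y=(1+y\nu_-)\nu_+(1-y\nu_-)$ and $y\in\mathbb F_q$.

We compute the closure $K'$ of the group generated by two of these subgroups. Conjugating by a constant lower triangular matrix, we may take $y=0$ and $y=1$. Conjugation by $1+\nu_+$ carries $\nu_+,\nu_-$ to $\nu_0,-\nu_1$. By Lemma 4.2, $K'$ consists of the truncations of the matrices
$$\begin{pmatrix}\alpha+\gamma&\beta+\delta-\alpha-\gamma\\ \gamma&\delta-\gamma\end{pmatrix},$$
where $\alpha,\delta$ are even series with constant term one, $\beta,\gamma$ are odd series, and $\alpha\delta-\beta\gamma=1$.

For odd $i$, we have $B_i=\beta_i-\gamma_i$ and $A_i=-A_i'=C_i=\gamma_i$. For even $i$, we have $B_i=\delta_i-\alpha_i$, $A_i=\alpha_i$, $A'_i=\delta_i$, and $C_i=0$, while $\alpha_i+\delta_i$ is a polynomial in coefficients with smaller subscripts. Thus the following coordinates are free on $K'$, and every other coordinate is a polynomial in earlier free ones:

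- for odd $i$, the coordinate $B_i$ and the first of $A_i,A_i'$;
- for even $i$, the coordinate $B_i$ if $q$ is odd, and the first of $A_i,A'_i$ if $q$ is even.

Among the $m$ coordinates of $G$, those listed for $i=1$ occupy positions 1 and 2. For $i\ge2$, the first of $A_i,A_i'$ occupies position $4i-3$. The coordinate $B_i$ occupies position $4i-5$ if the variable nodes are lines, and $4i-4$ otherwise. Hence $\dim K'=\tau+1$ and $|K'(\mathbb F_q)|=q^{\tau+1}$.

The cosets of $u_{\nu_0}$ and of $u_{\nu_1}$ give two partitions of $K'(\mathbb F_q)$. Example 2.3 yields the upper bounds, also after check nodes are deleted.

Now take $X$ and $S$ as in Proposition 2.5(b). Theorem 3.4, with $d=m$, $w=m$, and $\rho=\varepsilon j$, gives the first lower bound. For the second, we may assume that $r=\lfloor m/4\rfloor\ge1$. In the full graph, translate $S$ into the component of the identity, whose check nodes are represented by matrices of determinant one. All coefficients of $z,\dots,z^r$ are determined in $G$. Reduction modulo $z^{r+1}$ therefore maps $S$ into $G_{z^{r+1}}$. It is injective on each line and keeps different directions distinct, so Theorem 4.1 applies. The final assertions follow from Proposition 2.5(a) and $\tau=3m/8+O(1)$. □

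## 6 Measurement matrices from generalized polygons

A *generalized $2h$-gon of order $(s,t)$* is a geometry with $s+1$ points on each line and $t+1$ lines through each point, whose incidence graph has diameter $2h$ and girth $4h$. Two points are *opposite* if their distance in this graph is $2h$. A subpolygon is *full* if it has the same $s$. We refer to [24] for the classical examples, their subpolygons, and their root groups. As in [3], the variable nodes are the lines and the check nodes are the points. The characteristic of $\mathbb F_q$ is $p$.

| Polygon | $(s,t)$ | $\tau$ | Case |
|---|---|---|---|
| $Q(4,q)$; $W(q)$ with $p=2$ | $(q,q)$ | 1 | 1 |
| $Q^-(5,q)$ | $(q,q^2)$ | 1 | 1 |
| $W(q)$ with $p\ne2$ | $(q,q)$ | 2 | 3 |
| $H(3,q^2)$ | $(q^2,q)$ | 3 | 2 |
| $H(4,q^2)$ | $(q^2,q^3)$ | 3 | 3 |
| dual of $H(4,q^2)$ | $(q^3,q^2)$ | 5 | 2 |
| dual of $H(q)$; $H(q)$ with $p=3$ | $(q,q)$ | 2 | 1 |
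| $H(q)$ with $p=2$ | $(q,q)$ | 3 | 3 |
| $H(q)$ with $p\ge5$ | $(q,q)$ | 4 | 3 |
| triality hexagon | $(q,q^3)$ | 2 | 1 |
| triality hexagon | $(q^3,q)$ | 8 | 2 |
| Ree–Tits octagon | $(q,q^2)$ | 3 | 1 |
| Ree–Tits octagon | $(q^2,q)$ | 9 | 2 |

Table 1: Exponents for the classical generalized polygons. The last column refers to the proof of Theorem 6.1.

**Theorem 6.1.** *For each family in Table 1, the numbers $t_{\min}$, $s_{\min}$, $a_{\min}$, and $d_{\min}$ are $\Theta(q^\tau)$. So is $k_\varepsilon$, for each fixed $0<\varepsilon\le1/2$.*

*Proof.* By Proposition 2.5, it suffices to prove that $d_{\min}=O(q^\tau)$ and $k_\varepsilon=\Omega(q^\tau)$ for large $q$. Cases 1 and 2 use standard arguments and are included for completeness.

We start with a general upper bound. Measure the distance between lines by half their distance in the incidence graph. Given a line $\ell_0$, assign the integer $(-t)^{h-i}$ to each line at distance $i$ from $\ell_0$. Every point lies on one line nearest to $\ell_0$ and on $t$ lines one step farther away. So this vector is in the kernel of $M$. Subtract the vectors belonging to two concurrent lines, divide by the greatest common divisor of the entries, and reduce modulo 2. The result is a nonzero codeword, supported on lines at distance less than $h$ from one of the two. Its weight is $O((st)^{h-1})$. The same construction may be carried out in a full subpolygon.

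*Case 1.* These polygons have a full subpolygon of order $(q,1)$, so $d_{\min}=O(q^{h-1})$. For $X$ and $S$ as in Proposition 2.5(b), at least $(\varepsilon q-1)^{h-1}$ paths of length $2(h-1)$ in $X\cup S$ start at a given node of $X$. By the girth, their endpoints are distinct. Hence $k_\varepsilon=\Omega(q^{h-1})$.

*Case 2.* Here $q^\tau=(st)^{h-1}$ and $t=o(s)$. The number of points is $v\ge(s+1)(st)^{h-1}$, and the second largest eigenvalue of $M^TM$ is $\lambda\le(\sqrt s+\sqrt t)^2$. Tanner's bound [25] gives
$$|N(X)|\ge\frac{(s+1)^2|X|}{\lambda+(s+1)^2|X|/v}\ge\frac{(s+1)|X|}{1+o(1)+|X|/q^\tau}.$$
Thus $k_\varepsilon\ge\varepsilon q^\tau/2$ for large $q$.

*Case 3.* Fix a point $\infty$. The points opposite $\infty$, together with the lines that meet them, form an $s$-left regular subgraph $\Gamma_\infty$. Its check nodes are the $\mathbb F_q$-points of a graded group $G$, and its variable nodes are cosets of flat subgroups. We describe $G$ and find the dimension $e$ generated by two lines through the identity.

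For $W(q)$, the group is $\Bbbk^2\times\Bbbk$, with weights $1,1,2$ and product
$$(v,x)(v',x')=(v+v',\,x+x'+\det(v,v')).$$
The lines through the identity are $\{(av,0)\}$ with $v\neq0$. Commutators equal $(0,2\det(v,v'))$, so $e=3$ when $p\ne2$.

For $H(4,q^2)$, take a nondegenerate Hermitian form on $\mathbb F_{q^2}^3$. The points are the pairs $(v,x)$ with $x+x^q=\langle v,v\rangle$, and the product is $(v+v',x+x'+\langle v',v\rangle)$. Fix $\omega$ with $\omega+\omega^q=1$. The six $\mathbb F_q$-coordinates of $v$, of weight one, and the trace-zero element $x-\omega\langle v,v\rangle$, of weight two, define a graded group of dimension 7. The lines through the identity are the two-dimensional flat subgroups $\{(av,0):a\in\mathbb F_{q^2}\}$ with $v\ne0$ isotropic. Independent isotropic vectors $v,v'$ satisfy $\langle v,v'\rangle\ne0$. So two such subgroups do not commute, and $e=5$.

For $H(q)$, let $\alpha$ and $\beta$ be the short and long simple roots of $G_2$. Then
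$$G=U_\alpha U_{\alpha+\beta}U_{2\alpha+\beta}U_{3\alpha+\beta}U_{3\alpha+2\beta},$$
with weights $1,1,2,3,3$. The lines through the identity are the conjugates of $U_\alpha$ under the group $\mathrm{SL}_2(q)$ of the root $\beta$, which permutes them 2-transitively. It is therefore enough to consider $U_\alpha$ and $U_{\alpha+\beta}$. The closure $K$ of the group they generate is stable under the maximal torus, so it is a product of root subgroups [26, §28.1]. The commutator formula [26, §33.5]
$$[x_\alpha(a),x_{\alpha+\beta}(b)]=x_{2\alpha+\beta}(\pm2ab)\,x_{3\alpha+\beta}(\pm3a^2b)\,x_{3\alpha+2\beta}(\pm3ab^2)$$
shows that $K=G$ and $e=5$ when $p\ge5$. When $p=2$, it gives $K=U_\alpha U_{\alpha+\beta}U_{3\alpha+\beta}U_{3\alpha+2\beta}$ and $e=4$.

In each instance $q^e/s=q^\tau$. Theorem 3.4, with $\Lambda=\mathbb F_q$, and Proposition 2.5(b) give $k_{\varepsilon/2}(\Gamma_\infty)=\Omega(q^\tau)$. Let $X$ be a nonempty set of fewer than $k_{\varepsilon/2}(\Gamma_\infty)$ lines of the whole polygon. A proportion $1-O(1/s)$ of all points is opposite any given point. By averaging, we can choose $\infty$ so that all but $O(|X|/s)$ lines of $X$ belong to $\Gamma_\infty$. For large $q$, it follows that
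$$|N(X)|\ge(1-\varepsilon/2)\,s\,(1-O(1/s))|X|>(1-\varepsilon)(s+1)|X|.$$
This proves the lower bounds.

The general upper bound settles $W(q)$ and $H(q)$ with $p\ge5$. It also settles $H(4,q^2)$, through the full subquadrangle $H(3,q^2)$.

For $H(q)$ with $p=2$, take the $2q^3$ lines $gU_\alpha$ and $gU_{\alpha+\beta}$ with $g\in K(\mathbb F_q)$. Each point opposite $\infty$ lies on zero or two of them. The one remaining point of the line $U_\alpha$ is the image of the base point under the reflection in $\alpha$. Since $U_\beta$ fixes the base point, $U_{3\alpha+\beta}$ fixes this remaining point. As $U_{3\alpha+\beta}$ is central in $G$, it fixes the remaining point of every line $gU_\alpha$. Its $\mathbb F_q$-points permute the chosen lines $gU_\alpha$ in orbits of even size $q$. The same holds for $U_{3\alpha+2\beta}$ and the lines $gU_{\alpha+\beta}$. Every point therefore lies on an even number of the chosen lines, and $d_{\min}\le2q^3$. □

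## 7 Conclusion

We have bounded termatiko sets, and more generally sets with poor expansion, in terms of the subgroup generated by two intersecting lines. This gives the order of the termatiko distance for $D(m,q)$ with $m$ fixed and for the classical generalized quadrangles, hexagons, and octagons. The uniform version gives the exponent $3/8$ for $D(m,q)$ and the worst-case exponent $1/2$ for Morgenstern's graphs with $q$ odd, up to errors that vanish as the degree and the dimension grow.

Several questions remain. The constant in Theorem 4.1 makes it useful only for large degrees, and a version for small column weights would be valuable. The examples in [8] use special values of $\theta$, and we do not know whether the exponent exceeds $1/2$ for a typical $\theta$. Finally, our argument depends on a polynomial ring. It does not apply to the Lubotzky–Phillips–Sarnak graphs, for which lossless expansion up to size $n^{1-\delta}$ is conjectured in [8].
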